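\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TA}{\mathcal{A}}
\newcommand{\TB}{\mathcal{B}}
\newcommand{\TG}{\mathcal{G}}
\newcommand{\TP}{\mathcal{P}}
\newcommand{\TQ}{\mathcal{Q}}
\newcommand{\TU}{\mathcal{U}}
\newcommand{\TW}{\mathcal{W}}
\newcommand{\TX}{\mathcal{X}}
\newcommand{\TY}{\mathcal{Y}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\mS}{\boldsymbol{\Sigma}}
\newcommand{\mGam}{\boldsymbol{\Gamma}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

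\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Optimal LSH via CP Random Projection:\\ The Exact Rank Threshold and Its Cutoff Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Locality-sensitive hashing (LSH) for Euclidean distance and cosine similarity usually starts from a Gaussian projection, whose size is exponential in the order $N$ of a tensor input. Verma and Pratap proposed projecting on a random tensor of CP rank $R$ instead. We determine the rank that this approach needs, optimizing over \emph{all} distributions of the projection tensor. For mode dimension $d$, the projection can be asymptotically normal on every input if and only if
$R\ge\bigl(d\,e^{-1/2-\cdots-1/d}\bigr)^{N}e^{\omega(\sqrt N)}$.
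The base lies between $1.213$ and $1.527$. If $\log R$ is $t$ standard units above its critical value, the best approximation factor of the Euclidean hash tends to $\Phi(t)^{-1/2}$, and the least worst-case error in the collision probability of the sign hash tends to $1-\frac4\pi\arctan(\Phi(t)^{1/4})$. Here $\Phi$ is the normal distribution function. For all orders, dimensions and ranks, we find the best Euclidean approximation factor up to a factor of $50$. One explicit distribution attains all these bounds. The lower bounds rest on a sharp log-determinant inequality for random matrix series.
\end{abstract}

\section{Introduction}

A locality-sensitive hash function is a random map under which near points collide more often than far points. Such maps underlie many algorithms for approximate nearest neighbour search~\cite{IM}. The standard examples are E2LSH~\cite{DIIM} for Euclidean distance and sign random projection (SRP)~\cite{Charikar} for cosine similarity. Each rounds the inner product of the input with a Gaussian vector.

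For an input in $\R^{d_1\times\cdots\times d_N}$, that vector has $D=\prod_n d_n$ entries. Verma and Pratap~\cite{VP} replace it by a random tensor $\TP$ of CP rank $R$ with Rademacher factors, and also consider a tensor train (TT) version. Their main theorem \cite[Theorem 4]{VP} asserts that $\ip{\TP}{\TX}$ is asymptotically $\mathcal N(0,\|\TX\|_F^2)$ when
\begin{equation}\label{eq:VP}
\sqrt R\,N^{4/5}=o\bigl(D^{(3N-8)/(10N)}\bigr).
\end{equation}
From this and a bivariate version they derive the collision probabilities of E2LSH and SRP. Condition~\eqref{eq:VP} is not sufficient as stated, even for the all-ones input (Remark~\ref{rem:counter}). A valid condition has to bound $R$ from below.

We find the necessary and sufficient condition when the distribution of $\TP$ may be chosen freely, and we find how well one can hash at smaller ranks. Put
\begin{equation}\label{eq:kappa}
\kappa=\sum_{n=1}^N\Bigl(\log d_n-\sum_{j=2}^{d_n}\frac1j\Bigr),\qquad
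v=\sum_{n=1}^N\sum_{j=2}^{d_n}\frac1{j^2},\qquad
t_R=\frac{\log R-\kappa}{\sqrt v}.
\end{equation}
We always assume $d_n\ge2$, so $N/4\le v\le N$. The \emph{limiting regime} means that $N\to\infty$, that $d_1,\dots,d_N$ and $R$ depend on $N$ in any way, and that $t_R\to t\in[-\infty,\infty]$.

\medskip
\noindent The results are the following.
\begin{itemize}
\item \textbf{Normal approximation.} We give a projection tensor of rank $R$ (Definition~\ref{def:sph}) for which the projections of \emph{any} two inputs are within total variation distance $O(\varepsilon)$ of their Gaussian counterparts once
\[
R\ge\varepsilon^{-1}\exp\bigl(\kappa+\sqrt{2v\log(1/\varepsilon)}\bigr)
\]
(Theorem~\ref{thm:normal}). As $N\to\infty$, some distribution of rank $R$ is asymptotically normal on all inputs if and only if $t_R\to+\infty$ (Corollary~\ref{cor:iff}).

\item \textbf{Euclidean distance.} Let $c^*(R)$ be the best approximation factor for which E2LSH with some projection of rank $R$ is locality sensitive. Then
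\[
\frac1{50\,\mu(R)}\le c^*(R)\le\frac1{\mu(R)}
\]
for all parameters, where $\mu(R)$ is the scalar expectation in~\eqref{eq:mu}. In the limiting regime, $c^*(R)\to\Phi(t)^{-1/2}$ (Theorem~\ref{thm:e2opt}).

\item \textbf{Cosine similarity.} In the limiting regime, the least worst-case error in the SRP collision formula tends to $1-\frac4\pi\arctan(\Phi(t)^{1/4})$. Fixed angles $\theta_1<\theta_2$ can be told apart if $\tan(\theta_1/2)<\Phi(t)\tan(\theta_2/2)$, and cannot be if the reverse strict inequality holds (Theorem~\ref{thm:srpopt}).
\end{itemize}
Our projection is a real tensor stored through complex CP factors. All the limits stay the same if the factors must be real (Remark~\ref{rem:real}). The lower bounds assume nothing about independence, isotropy, moments or conditioning of the factors.

\medskip
\noindent\textbf{Organization of the paper:} Section~\ref{sec:related} compares these results with earlier ones and credits the ideas we borrow. Section~\ref{sec:background} fixes notation and collects preliminaries. Section~\ref{sec:analysis} defines the two hash functions, analyses them and proves that they are optimal. Section~\ref{sec:conclusion} states what remains open.

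\section{Related Work}\label{sec:related}

\subsection{LSH for Euclidean distance}

The CP and TT projections used in~\cite{VP} are due to Rakhshan and Rabusseau~\cite{RR20,RR21}, whose variance bound for the CP format grows as $3^N$. Wacker, Ohana and Filippone~\cite{WOF} reduced this type of bound to $2^N$ by using complex factors; see also~\cite{SKPK}. Meyer and Avron~\cite{MA} obtained $(2d/(d+1))^N$ with factors drawn from the complex sphere, and we adopt their choice of factors. These papers do not treat hashing. Combined with Lyapunov's theorem, their fourth-moment bounds give the sufficient ranks in the first three rows of Table~\ref{tab:rank}. The true threshold is exponentially smaller for every $d$.

\begin{table}[ht]
\centering
\caption{Base $b$ of the rank $b^{N+o(N)}$ for asymptotic normality on all inputs of order $N$ and mode dimension $d$.}\label{tab:rank}
\smallskip
\small
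\begin{tabular}{|l|c|c|c|l|}
\hline
Factors and method & Base & $d=2$ & $d\to\infty$ & Status\\
\hline
Rademacher, fourth moment~\cite{MA} & $3-2/d$ & $2$ & $3$ & sufficient\\
Complex signs, fourth moment~\cite{WOF,MA} & $2-1/d$ & $1.5$ & $2$ & sufficient\\
Complex sphere, fourth moment~\cite{MA} & $2d/(d+1)$ & $1.333$ & $2$ & sufficient\\
Complex sphere, this paper & $d\,e^{-1/2-\cdots-1/d}$ & $1.213$ & $1.526$ & optimal over all laws\\
\hline
\end{tabular}
\end{table}

Our upper bounds reduce every input to an average of independent products of scalars. The threshold for the law of large numbers for such averages is familiar from the random energy model and from sums of random exponentials~\cite{BKL,BBM}.

The closest lower bound is that of Meyer, Swartworth and Woodruff~\cite{MSW}. They show that estimating a norm takes exponentially many rank-one measurements, provided the measurements are well conditioned. We borrow their idea of comparing a dense random input with a random rank-one input. The difficulty in our setting is that the terms of a CP decomposition can nearly cancel, so bounding them one at a time says little about their sum. We use only the ranks of the matricizations of the sum.

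Other formats behave differently. Tree and TT sketches preserve norms with size polynomial in $N$~\cite{Ahle,RR20,CDF,CEMT}. Our results concern the CP format.

\subsection{LSH for cosine similarity}

The collision formula for SRP comes from~\cite{GW,Charikar}. Theorems 8 and 9 of~\cite{VP} assert bivariate normality and the same formula for the CP-Rademacher projection, again under~\eqref{eq:VP}. A sign hash ignores the scale of the projection, so one might hope that it needs a smaller rank than E2LSH. We show that the threshold is the same. We know of no earlier work that determines the best collision probabilities of either hash at a given CP rank.

\section{Background}\label{sec:background}

\textbf{Notations:} Tensors are calligraphic, and matrices and vectors are bold. The symbol $\circ$ is the outer product and $^*$ is the conjugate transpose. The pairing $\ip{\TX}{\TY}$ is the sum of the entrywise products, \emph{without} conjugation. We write $\|\cdot\|_F$ for the Frobenius norm and $\theta(\TX,\TY)\in[0,\pi]$ for the angle between nonzero real tensors. Logarithms are natural. The letter $C$ denotes an absolute constant that may change between lines. Inputs to hash functions are real.

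\subsection{Locality Sensitive Hashing (LSH)}

\begin{definition}[\cite{IM}]
A random function is \emph{$(r_1,r_2,p_1,p_2)$-sensitive} if points at distance at most $r_1$ collide with probability at least $p_1$, and points at distance at least $r_2$ collide with probability at most $p_2$. We call it \emph{$(r_1,r_2)$-sensitive} if this holds for some $p_1>p_2$.
\end{definition}

\begin{definition}[E2LSH and SRP with projection $\TP$]
Let $\TP$ be a random real tensor, let $w>0$, and let $b$ be uniform on $[0,w]$ and independent of $\TP$. Set
\[
g_\TP(\TX)=\Bigl\lfloor\frac{\ip\TP\TX+b}{w}\Bigr\rfloor,\qquad
h_\TP(\TX)=\mathbf 1\{\ip\TP\TX>0\}.
\]
Distances are measured by $\|\TX-\TY\|_F$ for $g_\TP$ and by $\theta(\TX,\TY)$ for $h_\TP$.
\end{definition}

Averaging over $b$ gives
\begin{equation}\label{eq:sep}
\Pr[g_\TP(\TX)\ne g_\TP(\TY)]=\E\min\{1,|\ip{\TP}{\TX-\TY}|/w\}.
\end{equation}
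This probability does not decrease when $\TX-\TY$ is scaled up. If $\TP$ has independent standard normal entries, then $h_\TP$ has collision probability $1-\theta/\pi$ at angle $\theta$, and $g_\TP$ has collision probability $p(r)=\E(1-r|\zeta|/w)_+$ at distance $r$, where $\zeta\sim\mathcal N(0,1)$.

\subsection{Tensors}

For $S\subseteq[N]$, the \emph{matricization} $\TQ_S$ of a tensor $\TQ$ has rows indexed by the modes in $S$ and columns indexed by the other modes. A tensor of order zero is a $1\times1$ matrix.

\begin{definition}\label{def:rank}
A \emph{projection of rank $R$} is a random tensor of the form
\[
\TP=\re\sum_{j=1}^R\va_j^{(1)}\circ\cdots\circ\va_j^{(N)},\qquad \va_j^{(n)}\in\C^{d_n},
\]
where the factors have an arbitrary joint distribution. We define
\begin{align*}
c^*(R)&=\inf\{c>1:\ g_\TP\text{ is $(r,cr)$-sensitive for some such $\TP$ and some }r,w>0\},\\
\varepsilon^*(R)&=\inf_\TP\ \sup_{\TX,\TY\ne0}\Bigl|\Pr[h_\TP(\TX)=h_\TP(\TY)]-\Bigl(1-\frac{\theta(\TX,\TY)}\pi\Bigr)\Bigr|.
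\end{align*}
\end{definition}

This class contains every random tensor of real CP rank at most $R$. Each matricization of a projection of rank $R$ has rank at most $2R$. The lower bounds use no other property of it.

\subsection{Tensorized random projection}

The CP-Rademacher tensor of~\cite{RR21,VP} is $R^{-1/2}$ times a sum of $R$ outer products of independent uniform sign vectors.

\begin{remark}\label{rem:counter}
Take $N=3$, $R=1$ and the all-ones input $\TX\in\R^{d\times d\times d}$, and let $d\to\infty$. Condition~\eqref{eq:VP} holds. Yet for the CP-Rademacher tensor, $\ip\TP\TX/\|\TX\|_F$ converges to a product of three independent standard normals, whose fourth moment is $27$. The TT version coincides with the CP version at $R=1$, so it fails too. The proof in~\cite{VP} uses a dependency graph of degree $\sum_n(d_n-1)$, the number of entries that differ from a given one in a single index. This misses dependencies such as $\TP[1,1,1]\,\TP[1,2,2]\,\TP[2,1,2]\,\TP[2,2,1]=1$.

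As $N$ grows, Rademacher factors need $R=\Omega(2^N)$, as in~\cite{MSW}. Indeed, the outer product of $N$ vectors $(1,1,0,\dots,0)$ is projected to $0$ with probability at least $1-R2^{-N}$.
\end{remark}

From now on, $\vu_n$ is uniform on the sphere of radius $\sqrt{d_n}$ in $\C^{d_n}$, the $\vu_n$ are independent, and $\TU=\vu_1\circ\cdots\circ\vu_N$.

\begin{definition}[CP-spherical distributed tensor]\label{def:sph}
Let $\TU_1,\dots,\TU_R$ be copies of $\TU$ and let $z_1,\dots,z_R$ be standard complex normal variables ($\E|z_j|^2=1$), all independent. We write $\TP\sim CP_{Sph}(R)$ for
\[
\TP=\sqrt{2/R}\ \re\sum_{j=1}^Rz_j\,\TU_j.
\]
\end{definition}

Given the $\TU_j$, this tensor is centred Gaussian, and $\ip\TP\TX$ has variance
\begin{equation}\label{eq:V}
V(\TX)=\frac1R\sum_{j=1}^R|\ip{\TU_j}{\TX}|^2.
\end{equation}

\subsection{A central limit theorem}

Let $\beta_n=|\vu_n[1]|^2$, so that $\Pr[\beta_n>d_ny]=(1-y)^{d_n-1}$ for $0\le y\le1$. For $q>-1$ we have $\E\beta_n^q=m_{d_n}(q)$, where
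\[
m_d(q)=d^q\prod_{j=1}^{d-1}\frac j{j+q}.
\]
Let $\xi=\prod_n\beta_n$, let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$, and set
\begin{equation}\label{eq:mu}
\bar\xi=\frac1R\sum_{j=1}^R\xi_j,\qquad
\mu(R)=\E\sqrt{\bar\xi},\qquad
\delta(R)=\E\bigl[\xi\min\{1,\xi/R\}\bigr].
\end{equation}

\begin{lemma}\label{lem:scalar}
(i) $\E\xi=1$, $\E\xi^2\le2^N$, and $\log\E\xi^{1+s}\le s\kappa+s^2v/2$ for $s\ge0$.

(ii) Let $\chi:(0,\infty)\to[0,1]$ be continuous, with limit $1$ at $0$ and limit $0$ at $\infty$. In the limiting regime, if $\log(L/R)=o(\sqrt N)$, then $\E[\xi\,\chi(\xi/L)]\to\Phi(t)$.
\end{lemma}

\begin{proof}
We have $m_d(1+s)=d^s\prod_{j=2}^d(1+s/j)^{-1}$. Thus $m_d(1)=1$ and $m_d(2)=2d/(d+1)$. The last bound in (i) follows from $\log(1+x)\ge x-x^2/2$ for $x\ge0$.

The same identity gives the moment generating function of $\log\xi$ under the probability measure with density $\xi$. Under that measure, $\log\xi$ is distributed as $\sum_n(\log d_n-\sum_{j=2}^{d_n}e_{n,j}/j)$, where the $e_{n,j}$ are independent exponentials of mean one. This sum has mean $\kappa$ and variance $v\ge N/4$. The third absolute central moments of the $e_{n,j}/j$ add up to $O(N)$. By Lyapunov's theorem, $(\log\xi-\kappa)/\sqrt v$ converges to $\mathcal N(0,1)$ under this measure. Hence the event $\xi/L\le x$ has measure tending to $\Phi(t)$ for every fixed $x>0$, which gives (ii).
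\end{proof}

\section{Analysis}\label{sec:analysis}

For each distance we first analyse the hash built on $CP_{Sph}(R)$, and then prove the matching bound for all projections of rank $R$.

\subsection{Tensorized E2LSH}

\subsubsection{CPS-E2LSH}

\begin{definition}[CPS-E2LSH]
CPS-E2LSH is the hash function $g_\TP$ with $\TP\sim CP_{Sph}(R)$.
\end{definition}

The first lemma shows that rank-one inputs make $V(\TX)$ fluctuate most. It applies the mode-by-mode argument used for the variance in~\cite{MA} to all convex functions.

\begin{lemma}\label{lem:convex}
Let $\|\TX\|_F=1$, and let $\phi$ be continuous and convex on $[0,\infty)$. Then
\[
\E\phi(|\ip\TU\TX|^2)\le\E\phi(\xi),\qquad \E\phi(V(\TX))\le\E\phi(\bar\xi),\qquad \E V(\TX)=1.
\]
Moreover, with $a_R=\E\min\{\xi,R/N\}$,
\begin{equation}\label{eq:lowertail}
\Pr[V(\TX)<a_R-N^{-1/4}]\le N^{-1/2},
\end{equation}
and $a_R\to\Phi(t)$ in the limiting regime.
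\end{lemma}

\begin{proof}
We prove the first inequality for complex $\TX$ by induction on $N$. The case $N=0$ is trivial. A singular value decomposition gives $\TX=\sum_i\sqrt{\lambda_i}\,\TX_i\circ\mathbf e_i$, with orthonormal $\TX_i$, unit vectors $\mathbf e_i$ and $\sum_i\lambda_i=1$. Contracting the last mode with $\vu_N$ leaves a tensor of squared norm $\sum_i\lambda_i|\ip{\mathbf e_i}{\vu_N}|^2$. Each $|\ip{\mathbf e_i}{\vu_N}|^2$ is distributed as $\beta_N$. With $\xi'=\prod_{n<N}\beta_n$, induction and convexity give
\[
\E\phi(|\ip\TU\TX|^2)\le\E\phi\Bigl(\xi'\sum_i\lambda_i|\ip{\mathbf e_i}{\vu_N}|^2\Bigr)\le\E\phi(\xi'\beta_N).
\]
The second inequality follows by replacing the independent terms of~\eqref{eq:V} one at a time. Taking $\phi(x)=\pm x$ gives the mean.

Now truncate each $|\ip{\TU_j}{\TX}|^2$ in~\eqref{eq:V} at $R/N$. The resulting average is at most $V(\TX)$. Its mean is at least $a_R$, because truncation is concave, and its variance is at most $R^{-1}(R/N)=1/N$. Chebyshev's inequality gives~\eqref{eq:lowertail}. The limit of $a_R$ is Lemma~\ref{lem:scalar}(ii) with $\chi(x)=\min\{1,1/x\}$.
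\end{proof}

The next theorem takes the place of Theorems 4 and 8 of~\cite{VP}. It holds at every finite size and for all inputs.

\begin{theorem}\label{thm:normal}
Let $\TP\sim CP_{Sph}(R)$. For all $\TX,\TY$, the total variation distance between the law of $(\ip\TP\TX,\ip\TP\TY)$ and
\[
\mathcal N\left(0,\begin{bmatrix}\|\TX\|_F^2&\ip\TX\TY\\ \ip\TX\TY&\|\TY\|_F^2\end{bmatrix}\right)
\]
is at most $C\delta(R)$. For $0<\varepsilon<1$ we have $\delta(R)\le\varepsilon$ whenever $R\ge\varepsilon^{-1}\exp(\kappa+\sqrt{2v\log(1/\varepsilon)})$. In the limiting regime, $\delta(R)\to1-\Phi(t)$.
\end{theorem}

\begin{proof}
Linear maps do not increase total variation, so we may take $\TX,\TY$ orthonormal. Given the $\TU_j$, the pair has law $\mathcal N(0,\mS)$, where $\va^T\mS\va=V(\va[1]\TX+\va[2]\TY)$. In particular $\E\mS=\mI$.

For a Borel set $B$, let $F(\mS)\in[0,1]$ be its $\mathcal N(0,\mS)$ measure. Differentiating the density shows that the first two derivatives of $F$ are bounded on $\|\mS-\mI\|_F\le1/2$, uniformly in $B$. Let $\psi(x)=\sqrt{1+x^2}-1$, which is within constant factors of $\min\{x^2,|x|\}$. For every positive semidefinite $\mS$ we then have
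\[
|F(\mS)-F(\mI)-F'(\mI)[\mS-\mI]|\le C\,\psi(\|\mS-\mI\|_F)\le C\sum_{\va}\psi(\va^T\mS\va-1),
\]
where $\va$ runs over $(1,0)$, $(0,1)$ and $(1,1)/\sqrt2$. The linear term has mean zero. By Lemma~\ref{lem:convex}, the total variation distance is at most $C\,\E\psi(\bar\xi-1)$.

Since $|\psi'|\le1$ and $0\le\psi''\le1$, we have $\psi(x+y)\le\psi(x)+\psi'(x)y+\min\{y^2/2,2|y|\}$. Add the independent centred variables $(\xi_j-1)/R$ one at a time, and treat $\xi\ge1$ and $\xi<1$ separately. This gives
\[
\E\psi(\bar\xi-1)\le\E\min\Bigl\{\frac{(\xi-1)^2}{2R},\,2|\xi-1|\Bigr\}\le2\delta(R)+\frac1{2R}\le3\delta(R).
\]
The last step uses $\delta(R)\ge\E[\xi^2/(\xi+R)]\ge1/(1+R)$, by Jensen's inequality.

For $0\le s\le1$, Lemma~\ref{lem:scalar}(i) gives
\[
\delta(R)\le R^{-s}\E\xi^{1+s}\le\exp\bigl(-s(\log R-\kappa)+s^2v/2\bigr).
\]
The choice $s=\min\{1,\sqrt{2\log(1/\varepsilon)/v}\}$ proves the second claim. The third is Lemma~\ref{lem:scalar}(ii) with $\chi(x)=(1-x)_+$.
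\end{proof}

We deduce the collision probability, and also a guarantee that is useful below the threshold.

\begin{theorem}\label{thm:e2}
CPS-E2LSH satisfies, for all $\TX,\TY$,
\[
\bigl|\Pr[g_\TP(\TX)=g_\TP(\TY)]-p(\|\TX-\TY\|_F)\bigr|\le C\delta(R).
\]
Let $r>0$, $c>1/\mu(R)$, $\Delta=\mu(R)-1/c$ and $w=cr/\Delta$. Then CPS-E2LSH is $(r,cr,p_1,p_2)$-sensitive with $p_1-p_2\ge\Delta^2/2$.
\end{theorem}

\begin{proof}
The first claim follows from Theorem~\ref{thm:normal}. For a unit tensor $\TX$, Lemma~\ref{lem:convex} gives $\E\ip\TP\TX^2=1$ and
\[
\sqrt{2/\pi}\,\mu(R)\le\E|\ip\TP\TX|=\sqrt{2/\pi}\ \E\sqrt{V(\TX)}\le\sqrt{2/\pi}.
\]
Use $x-x^2/4\le\min\{1,x\}\le x$ in~\eqref{eq:sep}. Points at distance at most $r$ are separated with probability at most $\sqrt{2/\pi}\,\Delta/c$. Points at distance $cr$, and hence at any larger distance, are separated with probability at least $\sqrt{2/\pi}\,\mu(R)\Delta-\Delta^2/4$. The difference is $(\sqrt{2/\pi}-1/4)\Delta^2\ge\Delta^2/2$.
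\end{proof}

\begin{remark}\label{rem:cost}
With mode dimension $d$, the hash stores $O(NdR)$ numbers. Contracting each $\TU_j$ with the input takes total time $O(NdR\hat R)$ for an input in CP format of rank $\hat R$, and $O(NdR\hat R^2)$ for one in TT format of rank $\hat R$. At equal rank, these costs are within those of the CP hashes of~\cite{VP}.
\end{remark}

\subsubsection{An inequality for all tensors of low rank}

The next lemma is the main step in the lower bounds. Like the noncommutative Khintchine inequalities (see~\cite{HM}), it compares a random matrix series with its row and column variances. It is an equality for scalars. This matters because we apply it once per mode, so a constant loss would change the base of the threshold. The flow in the proof is a variant of continuous operator scaling~\cite{KLLR}.

\begin{lemma}\label{lem:logdet}
Let $d\ge2$, let $\mA_1,\dots,\mA_d$ be complex matrices of the same shape, and let $(\omega_1,\dots,\omega_d)$ be uniform on the unit sphere of $\C^d$. Put $\mZ=\sum_k\omega_k\mA_k$, $\mB=\sum_k\mA_k\mA_k^*$ and $\mC=\sum_k\mA_k^*\mA_k$. Then
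\[
\E\log\det(\mI+\mZ\mZ^*)\le\tfrac12\,\E\log\det(\mI+|\omega_1|^2\mB)+\tfrac12\,\E\log\det(\mI+|\omega_1|^2\mC).
\]
\end{lemma}

\begin{proof}
Write $L$ for the left side, and put $J=\tr\mB=\tr\mC$, $\mG=(\mI+\mZ\mZ^*)^{-1}$ and $\mH=(\mI+\mZ^*\mZ)^{-1}$. Note that $\mZ\mZ^*\mG=\mI-\mG$ and $\mZ^*\mG\mZ=\mI-\mH$.

\emph{Step 1: a Laplacian bound.} For the moment let $\omega$ range over $\C^d$, and let $F(\omega)=\log\det(\mI+\mZ\mZ^*)$. Its Wirtinger derivatives are $\partial_kF=\tr(\mG\mA_k\mZ^*)$ and
\begin{align*}
\bar\partial_k\partial_kF&=\tr(\mG\mA_k\mA_k^*)-\tr(\mG\mZ\mA_k^*\mG\mA_k\mZ^*)\\
&=\tr(\mA_k^*\mG\mA_k\mH)\le\tfrac12\|\mG\mA_k\|_F^2+\tfrac12\|\mA_k\mH\|_F^2.
\end{align*}
Hence $\sum_k\bar\partial_k\partial_kF\le\frac12\tr(\mB\mG^2)+\frac12\tr(\mC\mH^2)$.

Return to $\omega$ uniform on the unit sphere, and let $\ell(y)=\E\log\det(\mI+y\mZ\mZ^*)$. This is the mean of $F$ on the sphere of radius $\sqrt y$. The Laplacian commutes with averaging over unitary maps, so
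\[
y\ell''(y)+d\,\ell'(y)\le\tfrac12\E\tr\bigl(\mB(\mI+y\mZ\mZ^*)^{-2}\bigr)+\tfrac12\E\tr\bigl(\mC(\mI+y\mZ^*\mZ)^{-2}\bigr).
\]
Integrate over $0\le y\le1$, using $\ell(0)=0$ and $\int_0^1(1+yx)^{-2}dy=(1+x)^{-1}$. We get
\[
\ell'(1)+(d-1)L\le\tfrac12\E\tr(\mB\mG)+\tfrac12\E\tr(\mC\mH).
\]
Since $\ell'(1)=\E\tr(\mI-\mG)$, this says that
\begin{equation}\label{eq:step1}
(d-1)L+\E\Bigl[\tr(\mI-\mG)+\tfrac12\tr\bigl(\mB(\mI-\mG)\bigr)+\tfrac12\tr\bigl(\mC(\mI-\mH)\bigr)\Bigr]\le J.
\end{equation}

\emph{Step 2: a flow.} Starting from the given matrices, let the $\mA_k$ evolve in time $s\ge0$ by
\[
\dot\mA_k=-\tfrac12\mA_k-\tfrac14(\mB\mA_k+\mA_k\mC).
\]
All quantities, including $\mB$ and $\mC$, are now formed from $\mA_k(s)$. Direct differentiation gives
\begin{equation}\label{eq:BC}
\dot\mB=-\mB-\tfrac12\mB^2-\tfrac12\sum_k\mA_k\mC\mA_k^*,\qquad
\dot\mC=-\mC-\tfrac12\mC^2-\tfrac12\sum_k\mA_k^*\mB\mA_k.
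\end{equation}
Thus $J=\sum_k\|\mA_k\|_F^2$ is nonincreasing, the solution exists for all $s\ge0$, and $L$ stays bounded. Also $\dot\mZ=-\frac12\mZ-\frac14(\mB\mZ+\mZ\mC)$. Therefore $\dot L=2\re\E\tr(\mG\dot\mZ\mZ^*)$ is exactly minus the expectation in~\eqref{eq:step1}, and $(d-1)L-\dot L\le J$ at all times. Multiplying by $e^{-(d-1)s}$ and integrating,
\begin{equation}\label{eq:step2}
L(0)\le\int_0^\infty e^{-(d-1)s}J(s)\,ds.
\end{equation}

\emph{Step 3: comparison with the scalar flow.} For $x,s\ge0$ let
\[
\phi_s(x)=\frac{x}{(1+x)e^s-x}.
\]
This function is concave in $x$, and it satisfies $\phi_0(x)=x$ and $\partial_s\phi_s(x)=-(x+x^2)\phi_s'(x)$. Fix $T\ge0$, and for $0\le s\le T$ let
\[
\Psi(s)=\tr\phi_{T-s}(\mB(s))+\tr\phi_{T-s}(\mC(s)).
\]
With $f=\phi'_{T-s}$, equation~\eqref{eq:BC} gives
\[
2\dot\Psi=\tr\Bigl[f(\mB)\Bigl(\mB^2-\sum_k\mA_k\mC\mA_k^*\Bigr)\Bigr]+\tr\Bigl[f(\mC)\Bigl(\mC^2-\sum_k\mA_k^*\mB\mA_k\Bigr)\Bigr].
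\]
At a given time, use orthonormal eigenbases of $\mB$ and $\mC$, with eigenvalues $b_i$ and $c_j$. In these bases put $w_{ij}=\sum_k|\mA_k[i,j]|^2$. Then $\sum_jw_{ij}=b_i$ and $\sum_iw_{ij}=c_j$. Since $f$ is nonincreasing,
\[
2\dot\Psi=\sum_{i,j}w_{ij}\bigl(f(b_i)-f(c_j)\bigr)(b_i-c_j)\le0.
\]
Hence
\begin{equation}\label{eq:step3}
2J(T)=\Psi(T)\le\Psi(0)=\tr\phi_T(\mB(0))+\tr\phi_T(\mC(0)).
\end{equation}
Finally, the substitution $y=1-e^{-s}$ and the identity $\Pr[|\omega_1|^2>y]=(1-y)^{d-1}$ give
\[
\int_0^\infty e^{-(d-1)s}\phi_s(x)\,ds=\int_0^1(1-y)^{d-1}\frac{x}{1+xy}\,dy=\E\log(1+|\omega_1|^2x).
\]
Insert~\eqref{eq:step3} into~\eqref{eq:step2} and apply this identity to each eigenvalue of $\mB(0)$ and $\mC(0)$.
\end{proof}

The two terms in Lemma~\ref{lem:logdet} correspond to placing a mode among the columns or among the rows of a matricization. Iterating therefore produces an average over all matricizations. The same average appears in the exact fourth-moment identities of~\cite{MA,ZXZ}.

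\begin{theorem}\label{thm:key}
Let $\TQ$ be a complex tensor all of whose matricizations have rank at most $M$. Then
\[
\E\log\bigl(1+|\ip\TQ\TU|^2\bigr)\le M\,\E\log\Bigl(1+\frac{\xi\,\|\TQ\|_F^2}{M}\Bigr).
\]
\end{theorem}

\begin{proof}
For a tensor $\TQ$ of order $n$, let $\Lambda(\TQ)=2^{-n}\sum_{S\subseteq[n]}\log\det(\mI+\TQ_S\TQ_S^*)$. We show by induction on $N$ that every $\TQ$, of any rank, satisfies
\begin{equation}\label{eq:Lambda}
\E\log(1+|\ip\TQ\TU|^2)\le\E\Lambda(\sqrt\xi\,\TQ).
\end{equation}
For $N=0$ the two sides are equal. Let $\TQ^{(k)}$ be the slices along the last mode, and let $\TQ'=\sum_k\vu_N[k]\TQ^{(k)}$. For $x\ge0$ and $S\subseteq[N-1]$, apply Lemma~\ref{lem:logdet} to $\mA_k=\sqrt{xd_N}\,\TQ^{(k)}_S$. Then
\[
\mZ=\sqrt x\,\TQ'_S,\qquad \mB=xd_N\,\TQ_S\TQ_S^*,\qquad \mC=xd_N\,\TQ_{S\cup\{N\}}^*\TQ_{S\cup\{N\}}.
\]
Average over $S$ and use $\det(\mI+\mA^*\mA)=\det(\mI+\mA\mA^*)$. This gives $\E\Lambda(\sqrt x\,\TQ')\le\E\Lambda(\sqrt{x\beta_N}\,\TQ)$. By induction, the left side of~\eqref{eq:Lambda} is at most $\E\Lambda(\sqrt{\xi'}\,\TQ')$, where $\xi'=\prod_{n<N}\beta_n$ is independent of $\vu_N$. Conditioning on $\xi'=x$ proves~\eqref{eq:Lambda}.

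Each $\TQ_S\TQ_S^*$ has trace $\|\TQ\|_F^2$ and at most $M$ nonzero eigenvalues. Concavity of the logarithm gives $\Lambda(\sqrt\xi\,\TQ)\le M\log(1+\xi\|\TQ\|_F^2/M)$.
\end{proof}

We now construct inputs that every projection of rank $R$ shrinks. Let $\TW_1,\TW_2,\dots$ be independent copies of $\sqrt2\re\TU$, independent of any projection under consideration. Let $\mGam$ be the $k\times k$ matrix with entries $\ip{\TW_i}{\TW_j}/D$, and put
\[
T_k(\TP)=\frac1k\sum_{j=1}^k\ip{\TP}{\TW_j}^2,\qquad \nu_k=\sup_\TP\E\sqrt{T_k(\TP)}.
\]
The supremum is over fixed real unit tensors whose matricizations have rank at most $2R$.

\begin{lemma}\label{lem:hard}
(i) $\E\|\mGam-\mI\|_F^2\le k^2(2/3)^N$.

(ii) $\nu_3\le10\,\mu(R)$.

(iii) In the limiting regime, $\limsup\nu_N\le\sqrt{\Phi(t)}$.
\end{lemma}

\begin{proof}
Fix a real unit tensor $\TP$ and put $F=|\ip\TP\TU|^2$. The law of $\TU$ is invariant under multiplication by complex numbers of modulus one. So $A=\ip{\TP}{\TW_1}^2$ is distributed as $2F\cos^2\varphi$, with $\varphi$ an independent uniform angle. In particular $\E A=\E F=1$.

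(i) The last identity holds for every real unit tensor. It gives $\E\mGam[i,j]^2=1/D\le2^{-N}$ for $i\ne j$. Next, $\|\sqrt2\re\TU\|_F^2=D+\re\prod_n\ip{\vu_n}{\vu_n}$. The phases of the coordinates of $\vu_n$ are uniform and independent of each other and of the moduli, so $\E|\ip{\vu_n}{\vu_n}|^2=d_n\E\beta_n^2=2d_n^2/(d_n+1)$. Thus $\E(\mGam[j,j]-1)^2\le\prod_n2/(d_n+1)\le(2/3)^N$.

(ii) From here on, the matricizations of $\TP$ have rank at most $2R$. We use the representation
\[
\psi_1(x):=\sqrt{1+x}-1=\frac1{2\pi}\int_1^\infty\log\Bigl(1+\frac x\lambda\Bigr)\frac{d\lambda}{\sqrt{\lambda-1}},
\]
which is checked by differentiating in $x$. Write $\mu=\mu(R)$ and $Y_j=\xi_j/(R\mu^2)$. Apply Theorem~\ref{thm:key} to $\TP/(\mu\sqrt\lambda)$ and integrate over $\lambda$:
\[
\frac{\E\sqrt F}{\mu}\le1+\E\psi_1(F/\mu^2)\le1+2R\,\E\psi_1(Y_1/2)\le1+\sqrt2\,R\,\E\frac{Y_1}{\sqrt{1+Y_1}}.
\]
Let $Y=\sum_{j\le R}Y_j$ and $Y'=Y-Y_1$. Then $\E\sqrt{Y'}\le\E\sqrt Y=1$ and $\sqrt{1+Y}\le\sqrt{1+Y_1}\,(1+\sqrt{Y'})$. By symmetry, independence and Jensen's inequality,
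\[
1\ge\E\frac{Y}{\sqrt{1+Y}}\ge R\,\E\frac{Y_1}{\sqrt{1+Y_1}}\ \E\frac1{1+\sqrt{Y'}}\ge\frac R2\,\E\frac{Y_1}{\sqrt{1+Y_1}}.
\]
So $\E\sqrt F\le(1+2\sqrt2)\mu$, and $\E\sqrt{T_3(\TP)}\le\sqrt3\,\E\sqrt A\le\sqrt6\,\E\sqrt F\le10\mu$.

(iii) Let $\lambda=N^3$. For $0\le x\le N^2$ we have $x\le(1+1/N)\lambda\log(1+x/\lambda)$. Jensen's inequality in $\varphi$ and Theorem~\ref{thm:key} give
\[
\frac{\E[A\,\mathbf 1\{A\le N^2\}]}{1+1/N}\le\lambda\,\E\log\Bigl(1+\frac F\lambda\Bigr)\le2R\lambda\,\E\log\Bigl(1+\frac{\xi}{2R\lambda}\Bigr).
\]
The right side does not depend on $\TP$. It tends to $\Phi(t)$ by Lemma~\ref{lem:scalar}(ii) with $\chi(x)=\log(1+x)/x$. By Markov's inequality, the event that $\ip{\TP}{\TW_j}^2>N^2$ for some $j\le N$ has probability at most $1/N$. Applying Cauchy--Schwarz on this event and on its complement,
\[
\E\sqrt{T_N(\TP)}\le N^{-1/2}+\bigl(\E[A\,\mathbf 1\{A\le N^2\}]\bigr)^{1/2}.\qedhere
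\]
\end{proof}

\subsubsection{Optimality of CPS-E2LSH}

The lower bounds in the next theorem hold however small the gap $p_1-p_2$ is.

\begin{theorem}\label{thm:e2opt}
For all $N\ge1$, $d_n\ge2$ and $R\ge1$,
\[
\frac1{50\,\mu(R)}\le c^*(R)\le\frac1{\mu(R)}.
\]
In the limiting regime, both $c^*(R)$ and $1/\mu(R)$ tend to $\Phi(t)^{-1/2}\in[1,\infty]$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:e2}. For a rank-one unit input, $V(\TX)$ is distributed as $\bar\xi$. So~\eqref{eq:lowertail} gives $\liminf\mu(R)\ge\sqrt{\Phi(t)}$. It remains to bound $c^*(R)$ from below.

Suppose that $g_\TP$ is $(r,cr,p_1,p_2)$-sensitive, with $p_1>p_2$ and $\TP$ a projection of rank $R$. Let $3\le k<D$, let $\vy$ be uniform on the unit sphere of $\R^k$, and put
\[
H(s)=\E\min\{1,s|\vy[1]|/w\}.
\]
The function $H$ is nondecreasing and concave. Since $k\ge3$, the density of $|\vy[1]|$ is nonincreasing, so its tail function is convex. Hence, for $a>0$,
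\[
H(a/x)=\int_0^1\Pr\bigl[|\vy[1]|>swx/a\bigr]\,ds
\]
is convex in $x>0$.

\emph{Near pairs.} Compare $0$ with a uniformly random tensor $\TX$ of norm $r$. Given $\TP$, the variable $\ip\TP\TX$ is distributed as $r\|\TP\|_F\,\rho\,\vy[1]$. Here $\rho$ is independent of $\vy$ and is the length of the first $k$ coordinates of a uniform unit vector in $\R^D$. Since $\rho^2$ has law $\mathrm{Beta}(k/2,(D-k)/2)$, we have $\E\rho^{-2}=(D-2)/(k-2)$, and so $\E\rho^{-1}\le\sqrt{D/(k-2)}$. Equation~\eqref{eq:sep} and Jensen's inequality in $\rho^{-1}$ give
\begin{equation}\label{eq:near}
1-p_1\ge\E H\Bigl(r\|\TP\|_F\sqrt{(k-2)/D}\Bigr).
\end{equation}

\emph{Far pairs.} Let $0<\eta<1$, and suppose that the event $\|\mGam-\mI\|_F\le\eta$ has probability $q_0>0$. Condition the $\TW_j$ on this event, and compare $0$ with
\[
\TX=\frac{cr}{\sqrt{(1-\eta)D}}\sum_{j=1}^k\vy[j]\,\TW_j.
\]
This tensor has norm at least $cr$. Given $\TP$ and the $\TW_j$, the sum $\sum_j\vy[j]\ip{\TP}{\TW_j}$ is distributed as $\sqrt{kT_k(\TP)}\,\vy[1]$. Given $\TP$, the conditioned mean of $\sqrt{T_k(\TP)}$ is at most $\|\TP\|_F\nu_k/q_0$. Concavity of $H$ gives
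\begin{equation}\label{eq:far}
1-p_2\le\E H\Bigl(cr\|\TP\|_F\,\frac{\nu_k}{q_0}\sqrt{\frac{k}{(1-\eta)D}}\Bigr).
\end{equation}
Since $H$ is nondecreasing and $p_1>p_2$, inequalities~\eqref{eq:near} and~\eqref{eq:far} force
\begin{equation}\label{eq:c}
c\,\nu_k>q_0\sqrt{(1-\eta)(1-2/k)}.
\end{equation}
By Lemma~\ref{lem:hard}(i), $q_0\ge1-k^2\eta^{-2}(2/3)^N$.

For $N\ge11$ take $k=3$ and $\eta=1/2$. Then $q_0\ge1/2$, and Lemma~\ref{lem:hard}(ii) gives $c\,\mu(R)>1/(20\sqrt6)>1/50$. For $N\le10$, H\"older's inequality gives $\mu(R)\ge(\E\bar\xi^2)^{-1/2}\ge2^{-N/2}>1/50$, so the bound follows from $c>1$.

In the limiting regime take $k=N$ and $\eta=1/N$. The right side of~\eqref{eq:c} tends to $1$. Lemma~\ref{lem:hard}(iii) then gives $\liminf c^*(R)\ge\Phi(t)^{-1/2}$.
\end{proof}

We can now state the exact condition for asymptotic normality.

\begin{corollary}\label{cor:iff}
Let $N\to\infty$. There are projections $\TP$ of rank $R$ with
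\[
\sup_{\|\TX\|_F=1}\ \sup_{x\in\R}\ \bigl|\Pr[\ip\TP\TX\le x]-\Phi(x)\bigr|\to0
\]
if and only if $t_R\to+\infty$. In that case $CP_{Sph}(R)$ has this property.
\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{thm:normal}. Conversely, assume the convergence, fix $c>1$ and take $w=1$. By~\eqref{eq:sep}, the collision probabilities at distances $1$ and $c$ converge uniformly to $p(1)$ and $p(c)<p(1)$. By monotonicity under scaling, $g_\TP$ is eventually $(1,c)$-sensitive. Hence $c^*(R)\to1$. Theorem~\ref{thm:e2opt} then excludes every limit point $t<\infty$ of $t_R$.
\end{proof}

Below the threshold, the best approximation factor grows exponentially at an explicit rate.

\begin{corollary}\label{cor:exponent}
Fix $d\ge2$, let $d_n=d$ for all $n$, and suppose that $N^{-1}\log R\to\alpha$ with $0\le\alpha\le\log d-\sum_{j=2}^d1/j$. Then
\[
\frac1N\log c^*(R)\to\max_{1/2\le q\le1}\frac{-(1-q)\alpha-\log m_d(q)}{2q}.
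\]
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:e2opt} it suffices to estimate $\mu(R)$. For $1/2\le q\le1$, Jensen's inequality and subadditivity of $x^q$ give $\mu(R)^{2q}\le\E\bar\xi^{\,q}\le R^{1-q}m_d(q)^N$.

For the other direction, let $f=\log m_d$ and $I(q)=qf'(q)-f(q)$. The function $I$ is continuous and increasing on $[1/2,1]$, and $I(1)=\log d-\sum_{j=2}^d1/j$. With $x=e^{Nf'(q)}$, Cram\'er's theorem~\cite[Section 2.2]{DZ} states that $\Pr[\xi\ge x]=e^{-NI(q)+o(N)}$. Keeping only the largest term of $\bar\xi$ gives $\mu(R)\ge\frac12\sqrt{x/R}\,\min\{1,R\Pr[\xi\ge x]\}$. Thus
\[
\liminf N^{-1}\log\mu(R)\ge\tfrac12(f'(q)-\alpha)+\min\{0,\alpha-I(q)\}.
\]
Take $q=1/2$ if $\alpha\le I(1/2)$, and otherwise take $q$ with $I(q)=\alpha$. In both cases the right side equals $((1-q)\alpha+f(q))/(2q)$, which matches the upper bound.
\end{proof}

\subsection{Tensorized Sign Random Projection}

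Write $\sigma(\TX,\TY)=\Pr[h_\TP(\TX)\ne h_\TP(\TY)]$. We use two elementary facts. If $\zeta,\zeta'$ are independent standard normals and $x\ge0$, then $\Pr[|\zeta|<x|\zeta'|]=\frac2\pi\arctan x$. Also, for $0\le s\le1$,
\begin{equation}\label{eq:arctan}
\sup_{\tau>0}\frac2\pi\bigl(\arctan\tau-\arctan(s\tau)\bigr)=1-\frac4\pi\arctan\sqrt s,
\end{equation}
with the supremum attained at $\tau=s^{-1/2}$ when $s>0$.

\subsubsection{CPS-SRP}

\begin{definition}[CPS-SRP]
CPS-SRP is the hash function $h_\TP$ with $\TP\sim CP_{Sph}(R)$.
\end{definition}

Its costs are those of Remark~\ref{rem:cost}. The next theorem bounds its collision probability above the threshold and inside the critical window.

\begin{theorem}\label{thm:srp}
For CPS-SRP and all nonzero $\TX,\TY$ at angle $\theta$, we have $|\sigma(\TX,\TY)-\theta/\pi|\le C\delta(R)$. The error is zero if $\theta\in\{0,\pi\}$. In the limiting regime with $t>-\infty$, uniformly over pairs with $0<\theta<\pi$,
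\[
\frac2\pi\arctan\Bigl(\sqrt{\Phi(t)}\,\tan\frac\theta2\Bigr)-o(1)\le\sigma(\TX,\TY)\le\frac2\pi\arctan\Bigl(\frac{\tan(\theta/2)}{\sqrt{\Phi(t)}}\Bigr)+o(1).
\]
\end{theorem}

\begin{proof}
The first claim follows from Theorem~\ref{thm:normal}. A nonzero multilinear form in $\vu_1,\dots,\vu_N$ is almost surely nonzero. So $\ip\TP\TX\ne0$ almost surely for $\TX\ne0$, which settles $\theta\in\{0,\pi\}$.

Otherwise let $\tau=\tan(\theta/2)$. After positive rescaling, $\TX=\TA+\tau\TB$ and $\TY=\TA-\tau\TB$ with $\TA,\TB$ orthonormal. Then
\[
\sigma(\TX,\TY)=\Pr\bigl[|\ip\TP\TA|<\tau|\ip\TP\TB|\bigr].
\]
Let $\mS$ be the covariance of $(\ip\TP\TA,\ip\TP\TB)$ given the $\TU_j$. Take $\lceil N^{1/4}\rceil$ equally spaced unit vectors $\va\in\R^2$. By~\eqref{eq:lowertail} and Markov's inequality, with probability $1-O(N^{-1/4})$ we have $\va^T\mS\va\ge a_R-N^{-1/4}$ for all of them, and also $\tr\mS\le N^{1/4}$. Every unit vector is within $\pi N^{-1/4}$ of one of them. On this event, for large $N$,
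\[
\sqrt{\lambda_{\min}(\mS)}\ge\sqrt{a_R-N^{-1/4}}-\pi N^{-1/8}=:s_N,
\]
and $s_N\to\sqrt{\Phi(t)}>0$.

Fix such a $\mS$. Given $\ip\TP\TA$, the variable $\ip\TP\TB$ is normal with variance at least $s_N^2$. It therefore falls outside any symmetric interval with probability at least that of $\mathcal N(0,s_N^2)$. Hence
\[
\sigma(\TX,\TY)\ge\frac2\pi\,\E\arctan\frac{\tau s_N}{\sqrt{\mS[1,1]}}-O(N^{-1/4})\ge\frac2\pi\arctan(\tau s_N)-O(N^{-1/4}).
\]
The second step uses $\E\mS[1,1]=1$ and the convexity of $x\mapsto\arctan(a/\sqrt x)=\frac\pi2-\arctan(\sqrt x/a)$. By~\eqref{eq:arctan}, replacing $s_N$ by its limit costs $o(1)$ uniformly in $\tau$. Exchanging $\TA$ with $\TB$ and $\tau$ with $1/\tau$ bounds $1-\sigma(\TX,\TY)$ from below in the same way, which gives the upper bound.
\end{proof}

\subsubsection{Optimality of CPS-SRP}

No other distribution improves either side of the last estimate.

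\begin{theorem}\label{thm:srpopt}
In the limiting regime,
\[
\varepsilon^*(R)\to1-\frac4\pi\arctan\bigl(\Phi(t)^{1/4}\bigr),
\]
and the worst-case error of CPS-SRP has the same limit. Moreover, fix $0<\theta_1<\theta_2<\pi$. For all large $N$ the following hold.
\begin{itemize}
\item[(i)] If $\tan(\theta_1/2)<\Phi(t)\tan(\theta_2/2)$, then CPS-SRP is $(\theta_1,\theta_2)$-sensitive.
\item[(ii)] If $\tan(\theta_1/2)>\Phi(t)\tan(\theta_2/2)$, then no projection $\TP$ of rank $R$ makes $h_\TP$ $(\theta_1,\theta_2)$-sensitive.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:srp} and~\eqref{eq:arctan} give (i) and the upper bound on the error. That bound is trivial when $t=-\infty$.

For the lower bounds, let $\TG$ have independent standard normal entries. Let $\TW=N^{-1/2}\sum_{j=1}^N\zeta_j\TW_j$, with further independent standard normals $\zeta_j$. By Lemma~\ref{lem:hard}(i) and the law of large numbers, $\|\TW\|_F^2/D\to1$ and $\|\TG\|_F^2/D\to1$ in probability. Also $\E\ip\TG\TW^2=D$, so $\ip\TG\TW/D\to0$ in probability. For fixed $\tau>0$, the angle of each of the pairs
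\[
\Pi_1(\tau)=(\TW+\tau\TG,\ \TW-\tau\TG),\qquad \Pi_2(\tau)=(\TG+\tau\TW,\ \TG-\tau\TW)
\]
therefore tends to $2\arctan\tau$ in probability.

Fix a nonzero value of $\TP$ and scale it to unit norm, which does not change $h_\TP$. Given the $\TW_j$, the variables $\ip\TP\TG$ and $\ip\TP\TW$ are independent centred normals with variances $1$ and $T_N=T_N(\TP)$. By concavity of $\arctan$ on $[0,\infty)$,
\begin{align}
\Pr[h_\TP\text{ separates }\Pi_1(\tau)]&=1-\frac2\pi\,\E\arctan\frac{\sqrt{T_N}}\tau\ge1-\frac2\pi\arctan\frac{\nu_N}\tau,\label{eq:pi1}\\
\Pr[h_\TP\text{ separates }\Pi_2(\tau)]&=\frac2\pi\,\E\arctan\bigl(\tau\sqrt{T_N}\bigr)\le\frac2\pi\arctan(\tau\nu_N).\label{eq:pi2}
\end{align}
The value $\TP=0$ separates no pair. Averaging $\theta/\pi-\sigma$ over $\Pi_2(\tau)$ thus gives
\[
\varepsilon^*(R)\ge\frac2\pi\arctan\tau-\frac2\pi\arctan(\tau\nu_N)-o(1).
\]
Lemma~\ref{lem:hard}(iii) and~\eqref{eq:arctan} complete the proof of the limit.

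For (ii), choose $0<\tau_1<\tan(\theta_1/2)$ and $\tau_2>\tan(\theta_2/2)$ with $\tau_1>\Phi(t)\tau_2$. Condition $\Pi_1(\tau_1)$ on having angle at most $\theta_1$, and $\Pi_2(\tau_2)$ on having angle at least $\theta_2$. This changes the probabilities in~\eqref{eq:pi1} and~\eqref{eq:pi2} by $o(1)$, uniformly in $\TP$. If $h_\TP$ is $(\theta_1,\theta_2,p_1,p_2)$-sensitive, averaging over $\TP$ gives
\[
p_2-p_1\ge\Pr[\TP\ne0]\Bigl(1-\frac2\pi\arctan\frac{\sqrt{\Phi(t)}}{\tau_1}-\frac2\pi\arctan\bigl(\tau_2\sqrt{\Phi(t)}\bigr)-o(1)\Bigr).
\]
The arguments of the two arctangents have product less than $1$, so the arctangents sum to less than $\pi/2$. Hence $p_2\ge p_1$ for large $N$.
\end{proof}

\begin{remark}[Real factors]\label{rem:real}
For real vectors $\va_n,\mathbf b_n$, the tensor $\TQ(s)=(\va_1+s\mathbf b_1)\circ\cdots\circ(\va_N+s\mathbf b_N)$ is a polynomial in $s$ of degree at most $N$. By the standard interpolation argument, $\re\TQ(\mathrm i)$ is a real linear combination of $\TQ(0),\dots,\TQ(N)$. So $CP_{Sph}(\lfloor R/(N+1)\rfloor)$ has real CP rank at most $R$. This change of rank moves $t_R$ by $o(1)$ when $t>-\infty$, and for $t=-\infty$ only the lower bounds are needed. Hence Corollary~\ref{cor:iff} and the limits in Theorems~\ref{thm:e2opt} and~\ref{thm:srpopt} also hold when the projection must have real CP rank at most $R$, as in~\cite{VP}.
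\end{remark}

\section{Conclusion}\label{sec:conclusion}

A random projection in CP format can reproduce the Gaussian collision probabilities of E2LSH and SRP on all tensors exactly when $\log R$ exceeds $\kappa$ by more than any constant multiple of $\sqrt N$. Complex spherical factors attain this threshold. They are asymptotically optimal for both hashes throughout the critical window, and optimal for the Euclidean approximation factor up to an absolute constant at every rank. In particular, no choice of factors removes the exponential dependence on the order.

Three questions are not settled here. We do not determine the optimal rate at which the error vanishes far above the threshold. Our lower bounds use dense inputs as well as low-rank ones, so they do not cover hashes that need to work only on inputs of small CP rank. Finally, apart from Remark~\ref{rem:counter}, we make no claim about the TT hashes of~\cite{VP}, whose matricizations across non-contiguous sets of modes can have very large rank.

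\end{document}
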